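\documentclass[11pt]{article}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}

\newcommand{\fo}{\phi}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\EE}{{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}

\title{Lower bounds for monotone and symmetric\\ linear programs for 2SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avis and Tiwary solve 2SAT on $n$ variables by a linear program with $O(n^3)$ inequalities.
We prove lower bounds, valid for arbitrary real coefficients, for programs which like theirs
have a fixed feasible region and an objective function depending affinely on the formula.
A monotone program, in which missing clauses incur nonnegative penalties, needs
$\Omega(n^3/\log^3 n)$ inequalities to decide satisfiability by comparing its optimum value
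with a threshold. It needs $\Omega(n^3)$ inequalities to exhibit the failed literals in
nonnegative variables, as theirs does. A symmetric program, monotone or not, needs
$\Omega(n^3)$ inequalities if its optimum value determines satisfiability. Using a recent
bound for stable set polytopes, we also show that their stable matching polytope has
extension complexity $2^{\Theta(n^2)}$.
\end{abstract}

\section{Introduction}
\label{intro}

Fix boolean variables $x_1,\dots,x_n$. We regard a 2SAT formula $\fo$ as a subset of the
fewer than $2n^2$ clauses with two distinct literals. Its satisfiability can be tested in
linear time \cite{APT79}. Avis and Tiwary \cite{AT} showed that it can also be tested by one
optimization over a multicommodity flow polyhedron with $O(n^3)$ inequalities. In this note
we ask how far this cubic bound can be lowered.

By a {\em program} we mean a nonempty polyhedron $P$ together with objective functions
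\begin{equation}
\label{obj}
c_\fo(f)~=~c(f)-\sum_{C\notin\fo}g_C(f),
\end{equation}
where $c$ and the $g_C$ are affine functions, such that $z(\fo)=\max_{f\in P}c_\fo(f)$ is
finite for all $\fo$. Every objective function that depends affinely on the incidence vector
of $\fo$ has this form. The polyhedron is given by inequalities $s_1(f)\ge0,\dots,s_N(f)\ge0$
and any number of equations, all with real coefficients. We call $N$ the {\em size} of the
program and the $s_r$ its {\em slacks}.

A program is {\em monotone} if every $g_C$ is nonnegative on $P$. In this case $P^\fo$ denotes
the face of $P$ on which $g_C=0$ for all $C\notin\fo$. A program is {\em symmetric} if for
each permutation $\pi$ of the boolean variables there is a bijection $\gamma$ of $P$ that
permutes the slack functions and satisfies $c_{\pi\fo}(\gamma f)=c_\fo(f)$ for all $\fo$ and
$f\in P$. A literal is {\em failed} in a satisfiable formula if no satisfying assignment makes
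it true. A monotone program {\em exhibits failed literals} if there are affine functions
$t_1,\dots,t_n$, nonnegative on $P$, such that for all satisfiable $\fo$ the function $t_i$
is positive somewhere on $P^\fo$ exactly when $x_i$ is failed.

The program of \cite{AT} has all three properties. It has a commodity for each literal, which
sends at most one unit of flow from that literal to its negation. The penalty $g_C$ is $2n+1$
times the total flow on the two implication arcs of $C$, and $t_i$ is the flow value of the
commodity of $x_i$. A formula is unsatisfiable exactly when the commodities of some $x_i$ and
$\bar x_i$ can both be routed. To read this from the optimum value, add for each $i$ a
variable bounded above by these two flow values, and let $c$ be the sum of the new variables.
Then $z(\fo)>0$ if and only if $\fo$ is unsatisfiable, and the size is still $O(n^3)$.

We show that each of the three properties forces cubic or nearly cubic size.
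\begin{enumerate}[(a)]
\item A monotone program that exhibits failed literals has size $\Omega(n^3)$.
\item A monotone program for which $z(\fo)$ exceeds some fixed threshold exactly when $\fo$ is
unsatisfiable has size $\Omega(n^3/\log^3n)$.
\item A symmetric program for which $z(\fo)$ determines the satisfiability of $\fo$ has size
$\Omega(n^3)$.
\end{enumerate}
Thus (a) and (c) are tight. We do not know whether the logarithms can be removed from (b).
However, we construct a monotone program of size $O(n^3/\log n)$ that separates the
unsatisfiable formulas used in the proof from all satisfiable ones, so removing them would
require other formulas.

Some restriction on the programs is necessary. Fast matrix multiplication gives boolean
circuits of size $O(n^{2.38})$ for 2SAT, and a circuit can be turned into a program of
proportional size whose optimum value is its output \cite{ABTW,Ya91}. The definition of
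compactness in \cite{AT} also allows any logspace algorithm to interpret the optimum solution.
In that generality a superquadratic lower bound would imply $L\ne NL$, since a program over
a cube can simply return the formula.

Monotone linear programs were introduced by de Oliveira Oliveira and Pudl\'ak \cite{OP19}, and
Hrube\v{s} \cite{Hr20} described their size by a nonnegative rank. They simulate monotone
circuits, and the proof of (b) extends to them the $\Omega(n^3/\log^3n)$ circuit lower bound
of Alon and Boppana \cite{AB87} for detecting a triangle. Similarly (a) is a polyhedral
relative of Pratt's cubic bound for monotone boolean matrix multiplication \cite{Pr75}. The
main difficulty in (b) is that the gap between the optimum values of satisfiable and
unsatisfiable formulas may be arbitrarily small, see Part \cite{Pa26} for a recent discussion.
Fourier analytic bounds, such as those of Chan et al.~\cite{CLRS} and the nearly cubic bound
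of Pelleriti and Pokutta for the spanning tree polytope (see \cite[Section 1.5]{PP26}), use a
gap to absorb their error terms. Sheshadri \cite{Sh26} has proved exponential bounds for
monotone programs computing harder functions when the bit length of the data is charged. We
have found no earlier superquadratic bound for 2SAT in any of the settings (a)--(c).

The next three sections prove (a), (b) and (c). In Section \ref{remarks} we turn to the
stable matching polytope of \cite{AT} and state some open problems.

\section{Failed literals}
\label{failed}

For a truth assignment $\sigma$ let $v_C(\sigma)$ be one if $\sigma$ violates the clause $C$
and zero otherwise. Let $\psi_\sigma$ be the formula made up of all clauses that $\sigma$
satisfies. We write $[\,\cdot\,]$ for the 0/1 value of a statement. Put $s_0=1$. By Farkas'
lemma, an affine function that is nonnegative on $P$ agrees with a nonnegative combination of
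$s_0,\dots,s_N$ on all solutions of the equations of $P$. We use this to obtain nonnegative
factorizations in the manner of Yannakakis \cite{Ya91}.

\begin{thm}
\label{thm:failed}
Let $m=\lfloor n/3\rfloor\ge2$. A monotone program that exhibits failed literals has size at
least $m(m-1)^2/2-1$.
\end{thm}
\begin{proof}
Take disjoint sets $I,J,K$ of $m$ indices each. Identify a point $\sigma=(i',j',k')$ of the
grid $I\times J\times K$ with the assignment in which only $x_{i'},x_{j'},x_{k'}$ are true.
For $(i,j,k)$ in the grid let
\[
\fo_{ijk}=(\bar x_i\vee x_j)\wedge(\bar x_i\vee x_k)\wedge(\bar x_j\vee\bar x_k).
\]
This formula is satisfiable, $x_i$ is failed, and $x_{i'}$ is not failed for any other
$i'\in I$. So there is a point $f^{ijk}\in P^{\fo_{ijk}}$ at which $t_i>0$ and $t_{i'}=0$ for
all other $i'\in I$.

Let $\sigma=(i',j',k')$. The face $P^{\psi_\sigma}$ is obtained from $P$ by adding the
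inequality $\sum_Cv_C(\sigma)g_C\le0$. It is nonempty, as it contains $f^{ijk}$ whenever
$i\ne i'$ and $j\ne j'$, and $t_{i'}\le0$ holds on it. By Farkas' lemma there is a $\kappa\ge0$
such that $t_{i'}\le\kappa\sum_Cv_C(\sigma)g_C$ on $P$. By monotonicity we may increase $\kappa$,
so we use the same value for all $\sigma$. Another application of the lemma gives nonnegative
functions $u_0,\dots,u_N$ on the grid with
\[
\kappa\sum_Cv_C(\sigma)g_C(f)-t_{i'}(f)=\sum_{r=0}^Nu_r(\sigma)s_r(f)\qquad(f\in P).
\]
Substituting $f=f^{ijk}$ and dividing by $t_i(f^{ijk})$ we get
\begin{equation}
\label{grid}
[i'=i]\big(\alpha[j'\ne j]+\beta[k'\ne k]-1\big)+\gamma[j'=j][k'=k]
=\sum_{r=0}^N\lambda_r^{ijk}\,u_r(i',j',k'),
\end{equation}
where $\alpha,\beta,\gamma$ and $\lambda_r^{ijk}$ are nonnegative and do not depend on
$(i',j',k')$. The left side vanishes outside the union of the plane $i'=i$ and the line
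$I\times\{j\}\times\{k\}$. Hence so does each $u_r$ with $\lambda^{ijk}_r>0$. Say that $r$
{\em belongs to} $i$ if there are $j,k$ such that $\lambda_r^{ijk}>0$ and $u_r$ is nonzero
somewhere off this line.

No $r$ belongs to three distinct indices $i_1,i_2,i_3$. Otherwise we have lines
$\ell_1,\ell_2,\ell_3$ and points $\sigma_1,\sigma_2,\sigma_3$ in the support of $u_r$, where
$\sigma_a$ lies in the plane $i'=i_a$ but not on $\ell_a$. For $b\ne a$ the point $\sigma_a$ is
outside the plane $i'=i_b$, so it lies on $\ell_b$. The parallel lines $\ell_1$ and $\ell_2$
both contain $\sigma_3$ and therefore coincide. Then $\sigma_1\in\ell_2=\ell_1$, a
contradiction.

Now fix $i$ and restrict all functions to the plane $i'=i$. Delete from the right side of
(\ref{grid}) the terms for which $r$ does not belong to $i$. This can change the sum only at
$(j',k')=(j,k)$, where it stays nonnegative. So what remains is
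\[
\alpha[j'\ne j]+\beta[k'\ne k]-1+\delta[j'=j][k'=k]\qquad\text{for some }\delta\ge1.
\]
This holds for every $(j,k)$. Therefore the $u_r$ with $r$ belonging to $i$, together with
the $(2m-1)$-dimensional space of functions $\xi(j')+\eta(k')$, span all functions on
$J\times K$. It follows that at least $(m-1)^2$ indices $r$ belong to $i$. Summing over $i$
gives $2(N+1)\ge m(m-1)^2$.
\end{proof}

\section{Monotone programs}
\label{monotone}

The last proof relied on the zeros of (\ref{grid}). A program that only decides satisfiability
need not produce any zeros, and a different argument is required.

From now on assignments are vectors $\sigma\in\Omega=\{-1,1\}^n$. We write $\EE$ for the
average over $\Omega$, $\EE[h;A]$ for the average of $h$ times the indicator of $A$, and
$\|h\|_L=(\EE|h|^L)^{1/L}$. For a graph $G$ on $\{1,\dots,n\}$ let $\fo_G$ consist of the
clauses $x_i\vee x_j$ and $\bar x_i\vee\bar x_j$ for all edges $ij$. It is satisfiable exactly
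when $G$ is bipartite. For a pair $e=ij$ put $\sigma_e=\sigma_i\sigma_j$ and
$\mu_e=(1+\sigma_e)/2$. For a triangle $T$, the number of violated clauses of $\fo_T$ is
$\mu_T=\sum_{e\in T}\mu_e$.

A {\em family} is a list $u_1,\dots,u_M$ of nonnegative functions on $\Omega$ with $u_1=1$. It
{\em refutes} the triangle $T$ if
\begin{equation}
\label{refute}
\mu_T=\sum_{r=1}^M\lambda_ru_r\qquad\text{for some }\lambda\ge0\text{ with }\lambda_1>0.
\end{equation}
The first lemma adapts the factorization theorems of \cite{Hr20,OP19} to our programs.

\begin{lem}
\label{factor}
\begin{enumerate}[(i)]
\item Suppose a monotone program of size $N$ has $z(\fo)\le\theta$ for all satisfiable $\fo$.
Then some family of at most $N+4n^2+2$ functions refutes every triangle $T$ with
$z(\fo_T)>\theta$.
\item For each family of $M$ functions there is a monotone program of size at most $M+4n^2$
with $z(\fo)\le0$ for all satisfiable $\fo$ and $z(\fo_T)>0$ for all refuted triangles $T$.
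\end{enumerate}
\end{lem}
\begin{proof}
(i) By Farkas' lemma, $\theta-c_{\psi_\sigma}(f)=\sum_{r=0}^Nu'_r(\sigma)s_r(f)$ on $P$, with
all $u'_r(\sigma)\ge0$. Let the family consist of $1$, the $u'_r$, the $v_C$ and the $1-v_C$.
If $f$ is an optimum solution for $\fo_T$, then this identity can be rewritten as
\[
\sum_{C\in\fo_T}g_C(f)v_C
=\big(z(\fo_T)-\theta\big)+\sum_{C\notin\fo_T}g_C(f)(1-v_C)+\sum_{r=0}^Ns_r(f)u'_r.
\]
Add $\sum_{C\in\fo_T}(\Lambda-g_C(f))v_C$ to both sides, for a large $\Lambda$, and divide by
$\Lambda$ to get (\ref{refute}).

(ii) Take variables $0\le g_C\le1$ and $\lambda_r\ge0$ subject to the equations
$\sum_Cg_Cv_C=\sum_r\lambda_ru_r$, and let $c=\lambda_1$. Evaluating at $\sigma$ gives
$\lambda_1\le\sum_Cg_Cv_C(\sigma)$. So $z$ is finite, and $z(\fo)\le0$ if $\sigma$ satisfies
$\fo$. An identity (\ref{refute}) gives a feasible point of positive value for $\fo_T$.
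\end{proof}

We will bound the number of triangles that a family can refute. The values of the $u_r$ may
range over any number of orders of magnitude, and $\lambda_1$ may be tiny. We deal with this by
multiplying all functions by one common weight. The next lemma is a form of the leverage score
reweighting of Cohen et al.~\cite{CLM15}, and is close in spirit to Forster's transform
\cite{Fo02}.

\begin{lem}
\label{weight}
Let $V$ be a space of real functions on $\Omega$ of dimension $D\ge1$. There is a function
$w:\Omega\to[0,1]$, equal to one on at least three quarters of $\Omega$, such that
$\max|wh|\le4D\,\EE|wh|$ for all $h\in V$.
\end{lem}
\begin{proof}
Let $F_\sigma\in\RR^D$ list the values at $\sigma$ of a basis of $V$, and put
$\alpha=4D/|\Omega|$. For $\eta>0$ let $t\in(0,1]^\Omega$ minimize
\[
\log\det A-\alpha\sum_\sigma\log t_\sigma,\qquad\text{where }
A=\eta I+\sum_\sigma t_\sigma F_\sigma F_\sigma^T.
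\]
The minimum exists because $\det A\ge\eta^D$ and the second term tends to infinity as any
$t_\sigma\to0$. The partial derivative in $t_\sigma$ is $(\ell_\sigma-\alpha)/t_\sigma$, where
$\ell_\sigma=t_\sigma F_\sigma^TA^{-1}F_\sigma$. Hence $\ell_\sigma\le\alpha$, with equality if
$t_\sigma<1$. Since $\sum_\sigma\ell_\sigma=\mathrm{tr}(I-\eta A^{-1})\le D$, at most
$|\Omega|/4$ points have $t_\sigma<1$. For $h(\sigma)=a^TF_\sigma$ the Cauchy--Schwarz
inequality gives
\[
t_\sigma h(\sigma)^2\le\ell_\sigma\,a^TAa\le\alpha\eta|a|^2+4D\,\EE[th^2].
\]
Let $\eta\to0$ along a sequence for which $t$ converges, and let $w$ be the square root of the
limit. Then $w=1$ on at least three quarters of $\Omega$, and
$\max|wh|^2\le4D\,\EE|wh|^2\le4D\max|wh|\;\EE|wh|$.
\end{proof}

Let $L\ge2$ be an integer and call $h$ {\em flat} if $\max|h|\le2^L\EE|h|$. If $p\ge0$ is flat
then $\|p\|_{L/(L-1)}\le2\,\EE p$, so H\"older's inequality gives
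\begin{equation}
\label{holder}
\EE[p|Z|]\le2\,\EE[p]\,\|Z\|_L
\end{equation}
for every function $Z$. We will combine this with Bonami's inequality
\cite[Theorem 9.21]{OD14}: a polynomial $Z$ of degree $k$ in independent uniform signs
satisfies
\begin{equation}
\label{bonami}
\|Z\|_L\le L^{k/2}\|Z\|_2.
\end{equation}
We also need the contraction principle \cite[Theorem 4.12]{LT91}: if the $\eps_k$ are
independent uniform signs, $Y$ is a bounded set of vectors, and $\chi:\RR\to\RR$ is
1-Lipschitz with $\chi(0)=0$, then
\begin{equation}
\label{contract}
\Big\|\sup_{y\in Y}\Big|\sum_k\eps_k\chi(y_k)\Big|\,\Big\|_L
\le2\,\Big\|\sup_{y\in Y}\Big|\sum_k\eps_ky_k\Big|\,\Big\|_L.
\end{equation}

The next lemma says that flat functions from a space of small dimension cannot detect many
independent signs. Its proof borrows the method used by Talagrand \cite{Ta90} to embed
subspaces of $L_1$. Put $\rho(y)=\min(y,2y)$.

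\begin{lem}
\label{subspace}
Let $m\le2^L$ and let $\eps_1,\dots,\eps_m$ be independent uniform signs on $\Omega$. Let
$h_1,\dots,h_m$ be nonzero flat functions that span a space of dimension $d$. If
$\EE[\eps_k\rho(h_k)]\ge\frac13\EE|h_k|$ for all $k$, then $m=O(dL)$.
\end{lem}
\begin{proof}
Scale so that $\EE|h_k|=1$. Write $h_k(\sigma)=a_k^TF_\sigma$, where the $a_k$ are nonzero and
span $\RR^d$. Following Lewis \cite{Le78} we may choose coordinates in which
\begin{equation}
\label{lewis}
\sum_{k=1}^m\frac{a_ka_k^T}{|a_k|}=I.
\end{equation}
Indeed, $\sum_k|Ua_k|$ is a norm on $d\times d$ matrices, so $\log\det U-\sum_k|Ua_k|$ attains
a maximum over the matrices of positive determinant. At a maximizer the vanishing of the
derivative is (\ref{lewis}) for the vectors $Ua_k$.

Taking traces gives $\sum_k|a_k|=d$. So the set $B=\{k:|a_k|\le2d/m\}$ has at least $m/2$
elements. Let $\Theta=\{v\in\RR^d:\sum_{k=1}^m|a_k^Tv|\le1\}$ and define
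\[
p=\sum_{k=1}^m|h_k|,\qquad
\Phi=\sup_{v\in\Theta}\Big|\sum_{k\in B}\eps_k\rho(a_k^Tv)\Big|,\qquad
S=\sum_{k\in B}\eps_ka_k.
\]
The function $p$ is flat and $\EE p=m$. Since $F_\sigma\in p(\sigma)\Theta$ and $\rho$ is
positively homogeneous, we have $\sum_{k\in B}\eps_k\rho(h_k)\le p\,\Phi$ at every point.
Averaging and using (\ref{holder}) gives $m/6\le2m\|\Phi\|_L$.

On the other hand $\rho/2$ is 1-Lipschitz, so (\ref{contract}) gives
$\|\Phi\|_L\le4\|\Psi\|_L$, where $\Psi=\sup_{v\in\Theta}|S^Tv|$. Let $b_j=a_j/|a_j|$. By
(\ref{lewis}) we have $S^Tv=\sum_j(S^Tb_j)(a_j^Tv)$, and hence $\Psi\le\max_j|S^Tb_j|$. Again
by (\ref{lewis}),
\[
\EE(S^Tb_j)^2=\sum_{k\in B}(a_k^Tb_j)^2
\le\frac{2d}m\sum_{k=1}^m\frac{(a_k^Tb_j)^2}{|a_k|}=\frac{2d}m.
\]
Now (\ref{bonami}) yields $\|\Psi\|_L\le m^{1/L}\sqrt{2dL/m}\le2\sqrt{2dL/m}$. Altogether
$1/6\le16\sqrt{2dL/m}$, as required.
\end{proof}

We can now count the refuted triangles. Functions that are nearly uncorrelated with the edges
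of a triangle are treated by averaging, much as in \cite{CLRS}. The others are not
approximated at all. Instead they are collected into one vector space for each edge, and this
is why the size of $\lambda_1$ will not matter.

\begin{lem}
\label{count}
A family of $M$ functions refutes $O\big((M+n^2)\log^3(nM)\big)$ triangles.
\end{lem}
\begin{proof}
Let $V$ be spanned by all functions $u_r$ and $\mu_eu_r$, so that $\dim V\le n^2M$. Take $w$
from Lemma \ref{weight} and put $L=\lceil\log_2(4n^2M)\rceil$. Then $wh$ is flat for every
$h\in V$. Let $p_r=wu_r$, and note that $p_1=w$. We will describe two types of triangles, count
them, and show that every refuted triangle is of one of these types.

Call a pair $e$ {\em heavy} for $r$ if $|\EE[p_r\sigma_e]|>\frac1{10}\EE p_r$. If $H$ is a
nonempty set of pairs that are heavy for $r$, then $\EE p_r>0$, and with suitable signs
$Z=\sum_{e\in H}\pm\sigma_e$ satisfies $\EE[p_rZ]\ge\frac1{10}|H|\,\EE p_r$. By (\ref{holder})
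and (\ref{bonami}) we get $|H|/10\le2L\sqrt{|H|}$, that is, $|H|\le400L^2$. If the pairs in $H$
share a vertex, then $|Z|$ is the absolute value of a linear form, and the same argument gives
$|H|\le400L$. A triangle is of the {\em first type} if two of its edges are heavy for the same
$r$. There are $O(ML^3)$ such triangles.

For each pair $e$ let $W_e$ be spanned by $\mu_ew$ and the functions $\mu_ep_r$ for which $e$
is heavy for $r$. All members of $W_e$ are flat, and
\begin{equation}
\label{dims}
\sum_e\dim W_e\le n^2+400ML^2.
\end{equation}
A triangle $T$ with vertices $i,j,k$ splits $\Omega$ into four parts. These are
$A_0=\{\sigma_i=\sigma_j=\sigma_k\}$ and, for each edge $e$ of $T$, the set $A_e$ on which
$\mu_e=1$ and the other two terms of $\mu_T$ vanish. We say that $T$ is of the {\em second type}
if for some edge $e$ of $T$ there is a nonzero $h\in W_e$ with
\begin{equation}
\label{second}
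h\ge0\text{ on }A_e\qquad\text{and}\qquad\EE[h;A_0]\le\tfrac12\EE[h;A_e].
\end{equation}
Suppose this holds with $e=ij$. The function $h$ vanishes outside $A_0\cup A_e$, and
$\eps_k=-\sigma_i\sigma_k$ equals $1$ on $A_e$ and $-1$ on $A_0$. Put $\alpha=\EE[h;A_e]$ and
$\beta_\pm=\EE[\max(\pm h,0);A_0]$, so that $\beta_+\le\beta_-+\alpha/2$. Then
\[
\EE[\eps_k\rho(h)]=\alpha-\beta_++2\beta_-\ge\tfrac12\alpha+\beta_-,\qquad
\EE|h|=\alpha+\beta_++\beta_-\le\tfrac32\alpha+2\beta_-.
\]
Thus $\EE[\eps_k\rho(h)]\ge\frac13\EE|h|$. For fixed $e$ the signs $\eps_k$, $k\notin e$, are
independent and uniform. By Lemma \ref{subspace} there are $O(L\dim W_e)$ possibilities for
$k$. So by (\ref{dims}) there are $O(n^2L+ML^3)$ triangles of the second type.

Finally let $T$ satisfy (\ref{refute}), and suppose it is not of the first type. For $e\in T$
let $X_e$ be the set of $r$ for which $e$ is heavy. These three sets are disjoint. Let $X_0$
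contain the remaining indices, and define
\[
h_e=\mu_e\Big(w-\sum_{r\in X_e}\lambda_rp_r\Big)\in W_e,\qquad q=\sum_{e\in T}h_e.
\]
Multiplying (\ref{refute}) by $w$ shows that
\[
q=\sum_{r\in X_0}\lambda_rp_r+\sum_{e\in T}\sum_{r\in X_e}\lambda_r(1-\mu_e)p_r.
\]
All terms here are nonnegative. The term with $r=1$ is $\lambda_1w$ or $\lambda_1(1-\mu_e)w$,
and it is not identically zero because $w=1$ on more than half of $\Omega$. So $q\ge0$ and the
$h_e$ are not all zero.

The indicator of $A_0$ is $(1+\sum_{e\in T}\sigma_e)/4$. Hence
$\EE[p_r;A_0]\le\frac{13}{40}\EE p_r\le\frac13\EE p_r$ for $r\in X_0$, while the other terms of
$q$ vanish on $A_0$. It follows that $\EE[q;A_0]\le\frac13\EE q$, or equivalently
$\EE[q;A_0]\le\frac12\sum_{e\in T}\EE[q;A_e]$. On $A_e$ we have $h_e=q\ge0$. Therefore
\[
\sum_{e\in T}\Big(\EE[h_e;A_0]-\tfrac12\EE[h_e;A_e]\Big)\le0.
\]
An edge with $h_e=0$ contributes zero, so some nonzero $h_e$ satisfies (\ref{second}). Thus $T$
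is of the second type.
\end{proof}

\begin{thm}
\label{thm:monotone}
Suppose a monotone program and a real number $\theta$ are such that $z(\fo)\le\theta$ for every
satisfiable formula $\fo$, and $z(\fo_T)>\theta$ for every triangle $T$. Then the program has
size $\Omega(n^3/\log^3n)$.
\end{thm}
\begin{proof}
We may assume that the size $N$ is at most $n^3$. Lemmas \ref{factor} and \ref{count} then
give $\binom n3=O((N+n^2)\log^3n)$.
\end{proof}

In view of Theorem \ref{thm:failed} one might expect $\Omega(n^3)$ under the same hypothesis.
The following example shows that this is false. It uses coefficients of very different
magnitudes to let one inequality serve different edges on different parts of $\Omega$.

\begin{pro}
\label{share}
There is a monotone program of size $O(n^3/\log n)$ that satisfies the hypothesis of
Theorem \ref{thm:monotone}.
\end{pro}
\begin{proof}
Divide $\{1,\dots,n\}$ into $O(n/\log n)$ blocks of size at most $\log_2n$. By Lemma
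\ref{factor} it suffices to refute all triangles that meet a given block $I$ using $O(n^2)$
functions.

Encode the restriction of $\sigma$ to $I$ injectively by a number $a=a(\sigma)\in\{1,\dots,n\}$.
Below, $a'$ ranges over all the codes in use. Identify the pairs $e=jk$ with the integers
$1,\dots,\binom n2$ and put $b_e=(\sigma_j+\sigma_k)/2$, so that $|b_e|=\mu_e$. Put $b_e=0$ for
all other integers $e$. For each pair $e$ and each $1\le r\le\binom n2+n$ define
\[
\tau_r(\sigma)=10^{2ra}\,b_{r-a}(\sigma),\qquad
\omega_e(\sigma)=10^{(e+a)^2},\qquad
\kappa_{e,a'}=10^{2e(e+a')-(e+a')^2}.
\]
Completing the square gives
\begin{equation}
\label{square}
\kappa_{e,a'}\,\tau_{e+a'}=10^{-(a'-a)^2}\,\omega_e\,b_{e+a'-a}.
\end{equation}
Note that $\sum_{a'\ne a}10^{-(a'-a)^2}<1/4$. Let $\Lambda$ be an upper bound on all the
$\omega_e$. Besides the constant we take the following $O(n^2)$ functions:
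\begin{enumerate}[(i)]
\item $[a=a'](1\pm\sigma_j)$, for all $a'$ and $j$;
\item $|\tau_r|\pm\tau_r$, for all $r$;
\item $\Lambda\mu_e+\omega_e/4-\sum_{a'}\kappa_{e,a'}|\tau_{e+a'}|$, for all pairs $e$.
\end{enumerate}
Those in (iii) are nonnegative by (\ref{square}). Let $\mathcal K$ be the cone generated by
all these functions.

Let $T$ have vertices $i\in I$, $j$ and $k$, and put $e=jk$. Let $\xi_{a'}$ be the value of
$\sigma_i$ specified by the code $a'$. By (\ref{square}),
\[
\omega_e\big(\sigma_ib_e+\tfrac14\big)-\sum_{a'}\xi_{a'}\kappa_{e,a'}\tau_{e+a'}
=\omega_e\Big(\tfrac14-\sum_{a'\ne a}10^{-(a'-a)^2}\xi_{a'}b_{e+a'-a}\Big).
\]
For each fixed value of $a$ the right side is an affine function of $\sigma$ whose constant
term exceeds the sum of the absolute values of its other coefficients. So this function lies
in $\mathcal K$ by (i). Add to it the function (iii) and
$\sum_{a'}\kappa_{e,a'}(|\tau_{e+a'}|+\xi_{a'}\tau_{e+a'})$. Since
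$\sigma_ib_e=\mu_{ij}+\mu_{ik}-1$, we obtain
\[
\Lambda\mu_e+\omega_e\big(\mu_{ij}+\mu_{ik}-\tfrac12\big)\in\mathcal K.
\]
Each of $(\Lambda-\omega_e)\mu_{ij}$, $(\Lambda-\omega_e)\mu_{ik}$ and $(\omega_e-1)/2$ is a
nonnegative function of $a$ and at most one further coordinate, so it also lies in
$\mathcal K$ by (i). Adding them gives $\Lambda\mu_T-\frac12\in\mathcal K$, and $T$ is refuted.
\end{proof}

\section{Symmetric programs}
\label{symmetric}

We now drop monotonicity and allow the answer to be any function of the optimum value. The
proof follows the method of Yannakakis \cite{Ya91}, which combines a fact about subgroups of
small index with a signed combination of feasible points. Atserias, Dawar and Ochremiak
\cite{ADO} characterized symmetric programs for decision problems up to a polynomial change in
size, and Pokutta recently applied the method to the spanning tree polytope (see
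\cite[Section 1.5]{PP26}). The fact we need is a case of \cite[Theorem 5.2B]{DM96}: for
$n\ge12$, a subgroup of $S_n$ of index less than $\binom n3$ contains all even permutations
that fix $i$ and $j$, for some two points $i\ne j$.

\begin{thm}
\label{thm:symmetric}
Let $n\ge12$. Suppose that in a symmetric program no satisfiable formula has the same optimum
value as an unsatisfiable one. Then its size is at least $\binom n3$ if $n$ is even, and at
least $\binom{n-1}3$ if $n$ is odd.
\end{thm}
\begin{proof}
The odd case follows by ignoring one variable. So let $n$ be even and suppose $N<\binom n3$. We
show that $z(\fo_G)\le z(\fo_H)$ for any two 2-regular graphs $G$ and $H$ on $n$ vertices. Then
an $n$-cycle has the same optimum value as the disjoint union of a triangle and an
$(n-3)$-cycle, which is a contradiction.

By Farkas' lemma each $c_\fo$ is an affine function of the slacks. Using them as coordinates,
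we may assume that $P$ is the intersection of $\RR^N_{\ge0}$ with an affine space. Let $\Gamma$
be the group of pairs $(\pi,\gamma)\in S_n\times S_N$ such that $\gamma P=P$ and
$c_{\pi\fo}(\gamma f)=c_\fo(f)$ for all $\fo$ and $f\in P$. It projects onto $S_n$.

Let $\delta=2/(n-1)$, and for a pair $e$ put $G_e=[e\in G]-\delta$ and $H_e=[e\in H]-\delta$.
Both arrays sum to zero over the pairs containing any given vertex. Define
\[
\nu(\pi)=1+\frac1{\kappa\,\delta(1-\delta)}\sum_eG_eH_{\pi e},\qquad\text{where }
\kappa=1+\frac2{n-2}+\binom{n-2}2^{-1}.
\]
The average of $\nu$ over $S_n$ is one. We claim that its average over the permutations of a
given parity with $\pi(u)=i$ and $\pi(v)=j$ is
\begin{equation}
\label{cond}
1+\frac{G_{uv}H_{ij}}{\delta(1-\delta)}.
\end{equation}
To see this, divide the pairs other than $uv$ into those containing $u$, those containing $v$,
and the rest. The classes have sizes $n-2$, $n-2$ and $\binom{n-2}2$, and the sums of $G_e$
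over them are $-G_{uv}$, $-G_{uv}$ and $G_{uv}$. The same holds for $H$ and $ij$. For $e$ in one
of the classes, $\pi e$ is uniformly distributed over the corresponding class. So
$\sum_eG_eH_{\pi e}$ has average $\kappa G_{uv}H_{ij}$, as claimed. Observe that (\ref{cond}) is
nonnegative, and that it is zero when exactly one of $uv\in G$ and $ij\in H$ holds.

Let $f$ be an optimum solution for $\fo_G$ and put
\[
f'=\frac1{|\Gamma|}\sum_{(\pi,\gamma)\in\Gamma}\nu(\pi)\,\gamma f.
\]
This point lies in the affine hull of $P$. Fix a coordinate $r$. Its stabilizer in $\Gamma$ has
index at most $N$, and so has the projection of the stabilizer in $S_n$. Hence the stabilizer
has a subgroup $\Delta$ that projects onto the group of even permutations fixing some two
points $i,j$. On each coset $\Delta\cdot(\pi,\gamma)$ the number $(\gamma f)_r\ge0$ is constant,
and the average of $\nu$ is given by (\ref{cond}) with $u=\pi^{-1}(i)$ and $v=\pi^{-1}(j)$.
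Thus $f'_r\ge0$ for every $r$, and $f'\in P$.

By symmetry, $c_{\fo_H}(f')$ is the average of $\nu(\pi)\,c_{\pi^{-1}\fo_H}(f)$ over $S_n$. By
(\ref{obj}), $c_{\pi^{-1}\fo_H}(f)$ is an affine function of the numbers $[\pi e\in H]$. The
zeros of (\ref{cond}) show that $\nu(\pi)[\pi e\in H]$ has average $[e\in G]$. Therefore
$c_{\fo_H}(f')=c_{\fo_G}(f)$, and $z(\fo_H)\ge z(\fo_G)$.
\end{proof}

\section{Stable matchings and open problems}
\label{remarks}

An instance of the stable matching problem gives each of $2n$ people a ranking of the others.
A perfect matching is stable if no two people prefer each other to their partners. Encode each
ranking by a permutation matrix. The polytope $R_{2n}$ of \cite{AT} is the convex hull of all
vectors $(y,x)$ in which $y$ encodes an instance and $x$ is the incidence vector of one of its
stable matchings. Avis and Tiwary proved that its extension complexity is superpolynomial by
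fixing the instance. Such a face has only $2^{O(n\log n)}$ vertices, which limits the bound
obtainable from it. The correct exponent is found by fixing the matching instead.

We use a recent theorem of Pelleriti and Pokutta \cite[Main Theorem 4]{PP26}: there is a
constant $D$ such that for all large $k$ some graph with $k$ vertices and maximum degree at
most $D$ has a stable set polytope of extension complexity $2^{\Omega(k)}$. With the earlier
bound of G\"o\"os, Jain and Watson \cite{GJW} the same proof gives the lower bound
$2^{\Omega(n^2/\log n)}$.

\begin{pro}
\label{stable}
The extension complexity of $R_{2n}$ is $2^{\Theta(n^2)}$.
\end{pro}
\begin{proof}
Fix a matching and, for each person, the set of people ranked above that person's partner.
There are $2^{O(n^2)}$ such choices, and each determines whether the matching is stable. The
instances consistent with one choice are the vertices of a product of faces of Birkhoff
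polytopes, which has $O(n^3)$ facets. The upper bound follows from the formulation of Balas
\cite{Ba98} for the convex hull of a union of polytopes.

For the lower bound let $b=\lfloor n/(4D^2)\rfloor$ and take a graph $G$ as above with $k=b^2$
vertices. Delete its isolated vertices, which lowers the extension complexity by at most $2k$.
We first colour $G$ properly with colours $1,\dots,n$ so that each pair of colours appears on
at most one edge. This is known as a harmonious colouring and can be found greedily. For the
next vertex $v$ we exclude the colours used within distance two of $v$, the colours already
joined by an edge to the colour of a neighbour of $v$, and the colours already used $b$ times.
At most $D^2+bD^2+b<n$ colours are excluded.

Name the people $1,\dots,n,1',\dots,n'$ and fix the matching that pairs $i$ with $i'$. Give $i'$
a fixed ranking headed by $i$, so that primed people are in no blocking pair. Let $d_i\le n-1$
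be the sum of the degrees of the vertices of colour $i$, and put $i'$ in position $d_i+1$ of
the ranking of $i$. Consider a vertex $v$ of colour $i$ whose neighbours have colours
$j_1,\dots,j_d$. In the ranking of $i$ reserve for $v$ positions $\alpha_1,\dots,\alpha_d$ above
$i'$, positions $\beta_1,\dots,\beta_d$ below $i'$, and primed people $l_1,\dots,l_d$ other
than $i'$. These can be chosen disjointly for the different vertices of colour $i$. Allow
$j_t$ to occupy only $\alpha_t$ or $\beta_t$, and $l_t$ only $\beta_t$ or $\alpha_{t+1}$, where
$\alpha_{d+1}=\alpha_1$. Everybody else gets a fixed position below $i'$.

These restrictions set coordinates to zero or one, so they define a face of $R_{2n}$. The
allowed placements for $v$ form a cycle, which has exactly two perfect matchings. In one of
them all the $j_t$ are above $i'$, and we say that $v$ is chosen. In the other they are all
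below $i'$. Two people $i,j$ form a blocking pair exactly when they are the colours of an edge
with both ends chosen. So the face projects onto the stable set polytope of $G$, and the lower
bound follows.
\end{proof}

The main question left open is whether a monotone program of size $o(n^3)$ can decide 2SAT by
a threshold. Proposition \ref{share} shows that triangles will not rule this out. Its
construction does not extend directly to longer odd cycles, since it gives different edges
different weights $\omega_e$. For triangles alone the smallest size lies between
$\Omega(n^3/\log^3n)$ and $O(n^3/\log n)$, and it would be interesting to know the correct
power of the logarithm.

\begin{thebibliography}{99}
\small

\bibitem{AB87} N. Alon and R. B. Boppana. The monotone circuit complexity of Boolean functions.
{\em Combinatorica}, 7:1--22, 1987.

\bibitem{APT79} B. Aspvall, M. F. Plass and R. E. Tarjan. A linear-time algorithm for testing
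the truth of certain quantified boolean formulas. {\em Inform. Process. Lett.}, 8:121--123, 1979.

\bibitem{ADO} A. Atserias, A. Dawar and J. Ochremiak. On the power of symmetric linear programs.
arXiv:1901.07825, 2019.

\bibitem{ABTW} D. Avis, D. Bremner, H. R. Tiwary and O. Watanabe. Polynomial size linear
programs for problems in P. arXiv:1408.0807, 2014.

\bibitem{AT} D. Avis and H. R. Tiwary. Compact linear programs for 2SAT. arXiv:1702.06723, 2017.

\bibitem{Ba98} E. Balas. Disjunctive programming: properties of the convex hull of feasible
points. {\em Discrete Appl. Math.}, 89:3--44, 1998.

\bibitem{CLRS} S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer. Approximate constraint
satisfaction requires large LP relaxations. {\em J. ACM}, 63(4), 2016.

\bibitem{CLM15} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform
sampling for matrix approximation. In {\em Proc. ITCS}, 2015.

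\bibitem{DM96} J. D. Dixon and B. Mortimer. {\em Permutation Groups}. Springer, 1996.

\bibitem{Fo02} J. Forster. A linear lower bound on the unbounded error probabilistic
communication complexity. {\em J. Comput. System Sci.}, 65:612--625, 2002.

\bibitem{GJW} M. G\"o\"os, R. Jain and T. Watson. Extension complexity of independent set
polytopes. {\em SIAM J. Comput.}, 47:241--269, 2018.

\bibitem{Hr20} P. Hrube\v{s}. On $\epsilon$-sensitive monotone computations.
{\em Comput. Complexity}, 29(2), 2020.

\bibitem{LT91} M. Ledoux and M. Talagrand. {\em Probability in Banach Spaces}. Springer, 1991.

\bibitem{Le78} D. R. Lewis. Finite dimensional subspaces of $L_p$. {\em Studia Math.},
63:207--212, 1978.

\bibitem{OD14} R. O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{OP19} M. de Oliveira Oliveira and P. Pudl\'ak. Representations of monotone Boolean
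functions by linear programs. {\em ACM Trans. Comput. Theory}, 11(4), 2019.

\bibitem{Pa26} F. Part. Nonnegative rank bounds for the algebraic monotone calculus.
arXiv:2611.01055, 2026.

\bibitem{PP26} N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite
formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

\bibitem{Pr75} V. R. Pratt. The power of negative thinking in multiplying Boolean matrices.
{\em SIAM J. Comput.}, 4:326--330, 1975.

\bibitem{Sh26} K. Sheshadri. Exponential lower bounds for DAG-like Lov\'asz--Schrijver proofs
with squares. arXiv:2607.23471, 2026.

\bibitem{Ta90} M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$.
{\em Proc. Amer. Math. Soc.}, 108:363--369, 1990.

\bibitem{Ya91} M. Yannakakis. Expressing combinatorial optimization problems by linear programs.
{\em J. Comput. System Sci.}, 43:441--466, 1991.

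\end{thebibliography}

\end{document}
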